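# Optimal convergence rates for the dynamic mode decomposition of unordered noisy snapshot pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic mode decomposition (DMD) based on the total least squares (TLS) converges strongly when every snapshot pair carries its own independent isotropic noise. We ask how much faster a method can converge if, like the DMD, it ignores the order of the pairs. We consider $n$ pairs from one orbit of a torus rotation with $d$ uniformly random frequencies and a uniformly random initial point. The observables span the $2d$ basic Koopman eigenfunctions, and the noise is Gaussian with known level $\sigma=\sigma_0n^{-a}$. For $a<1/(2d)$, we prove that the error $\sigma n^{-1/2}$ of the TLS DMD has the optimal order among all such methods. For $a>1/(2d)$, we improve it by a power of $n$. We determine the optimal exponent for every $a$ except one value, at which the exponent jumps.

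**Keywords** dynamic mode decomposition, total least squares, lower bounds, permutation mixtures, Diophantine approximation

## 1. Introduction

The dynamic mode decomposition (DMD) [1] estimates Koopman eigenvalues from snapshot pairs $(x_k,y_k)$, $k=1,\dots,n$. When both members of a pair are noisy, its bias can be removed by the total least squares (TLS) [2, 3]. Aishima [4] proved strong convergence of the resulting eigenvalues. His model is motivated by pairs taken from one orbit, with independent noise for each pair and no use of the observation times.

The TLS DMD is unchanged if the pairs are permuted. The same holds for every method that minimizes a sum of one-step losses, whatever dictionary or model class it uses. We call such methods symmetric. For a fixed noise level, the frequencies of a quasi-periodic orbit can be estimated from ordered data with error $n^{-3/2}$ [5], whereas the TLS DMD has error $n^{-1/2}$. The unordered pairs still come from a very rigid point set, so a better symmetric method might close this gap.

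In this paper, we determine how much of the gap can be closed. We treat a rotation of the $d$-dimensional torus with uniformly random frequencies and initial point. The data have rank $r=2d$, and the noise is independent Gaussian with known level $\sigma=\sigma_0n^{-a}$. Put

$$
a_*=\min\Big\{\frac12,\ \frac{3d+2}{4d(d+1)}\Big\},\qquad
\rho(a)=\begin{cases}
a+\frac12, & 0\le a\le \frac1{2d},\\
(2d+1)a-\frac12, & \frac1{2d}<a\le a_*,\\
(d+1)a+\frac12, & a_*<a<\frac1d,\\
a+\frac32, & a\ge\frac1d .
\end{cases}\tag{1}
$$

The second range is empty if $d=1$. For $a\ne a_*$, we prove that the optimal error of symmetric methods is $n^{-\rho(a)+o(1)}$ in probability. The TLS DMD has exactly the optimal order if $a<1/r$, and it loses a power of $n$ if $a>1/r$. This transition comes long before individual points can be resolved: at $a=1/r$, a ball of radius $\sigma$ still contains about $\sqrt n$ points of the orbit. At $a_*$ the exponent jumps by $1-da_*$.

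Section 2 gives the model. Section 3 treats the TLS DMD and earlier work, and Section 4 collects arithmetic facts. Section 5 contains the key lemmas on unordered data, from which Section 6 derives the lower bounds. Section 7 presents an algorithm attaining (1), and Section 8 concludes.

## 2. Koopman model and symmetric estimators

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $e(t)=\exp(2\pi it)$. We consider the system

$$z_{k+1}=z_k+\theta,\qquad \theta\in\Theta=\{0<\theta_1<\dots<\theta_d<1/2\}.$$

Identify $\mathbb R^r$ with $\mathbb C^d$, and put $\psi(z)=(e(z^{(1)}),\dots,e(z^{(d)}))$. Its components are Koopman eigenfunctions, and $\psi(z+\theta)=\Lambda_\theta\psi(z)$ for an orthogonal matrix $\Lambda_\theta$. The observable is $g=B\psi$, where $B\in\mathbb R^{m\times r}$ is fixed and has rank $r$. Then $g(z_{k+1})=Ag(z_k)$ for $A=B\Lambda_\theta B^+$, where $B^+$ is the pseudoinverse. The nonzero eigenvalues of $A$ are $e(\pm\theta_j)$.

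**Problem 1** Let $B,\theta,z_0$ be unknown, and let $\sigma=\sigma_0n^{-a}$ be known, with $\sigma_0>0$ and $a\ge0$. We observe

$$x_k=g(z_k)+\sigma\xi_k,\qquad y_k=g(z_{k+1})+\sigma\xi_k'\qquad(k=1,\dots,n),$$

where all $\xi_k,\xi'_k$ are independent $N(0,I_m)$ vectors. Estimate $\theta$.

For $a=0$, this is an instance of [4, Problem 7] satisfying [4, Assumption 2].

**Assumption 2** The pair $(\theta,z_0)$ is uniform on $\Theta\times\mathbb T^d$ and independent of the noise.

**Definition 3** An estimator, possibly randomized, is *symmetric* if its conditional law given the data is unchanged by every permutation of the $n$ pairs.

We parametrize the orbit by its midpoint $u$, so that $z_k=u+(k-\frac{n+1}2)\theta$. Under Assumption 2, $u$ is uniform and independent of $\theta$. Put $\tau=\sigma\sqrt n$.

Throughout, $n$ is large, $h\in\mathbb Z^d$, $|\cdot|$ is the Euclidean norm, and $\|t\|$ is the distance from $t\in\mathbb R$ to $\mathbb Z$. A trigonometric polynomial has degree $R$ if its frequencies satisfy $|h|\le R$. Positive constants $c,C$ may depend on the fixed parameters, but not on $n,\theta,u$. We write $x\lesssim y$ if $x\le C(\log n)^by$ for some $b$ depending only on $d$. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$.

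## 3. Total least squares DMD and known results

Let $X=[x_1,\dots,x_n]$, $Y=[y_1,\dots,y_n]$ and $Z=[X^\top,Y^\top]^\top$. The method of [3, 4] can be written as follows. In both of our algorithms, the output is $0$ if a step is undefined.

**Algorithm 1** (TLS DMD)

1. Let $[U_1^\top,U_2^\top]^\top$, with $U_1,U_2\in\mathbb R^{m\times r}$, consist of the first $r$ left singular vectors of $Z$.
2. Put $\hat A=U_2U_1^+$.
3. Let $2\pi\hat\theta_{\rm tls}$ list, in increasing order, the arguments of the $d$ eigenvalues of $\hat A$ in the open upper half plane.

This estimator depends only on $ZZ^\top$, so it is symmetric. Consistency and asymptotic normality of the TLS are classical [6]; see [7, 8] for extensions. The next lemma is the standard calculation, with $\sigma$ allowed to vary.

**Lemma 4** Fix $\theta\in\Theta$ and $z_0$ in Problem 1, and put $\Gamma=n^{-1}\sum_k\psi(z_k)\psi(z_k)^\top$. Then

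$$\hat A-A,\qquad \hat\theta_{\rm tls}-\theta,\qquad n^{-1}XX^\top-\sigma^2I-B\Gamma B^\top$$

are all $O_P(\sigma/\sqrt n)$. If $a>0$, then $\sqrt n(\hat\theta_{\rm tls}-\theta)/\sigma$ has a nondegenerate normal limit.

**Proof** Write $Z=G\Psi+\sigma\Xi$, where $G=[B^\top,(B\Lambda_\theta)^\top]^\top$ and $\Psi=[\psi(z_1),\dots,\psi(z_n)]$. Since $\theta\in\Theta$, we have $\Gamma\to I/2$. The matrix $E=[E_1^\top,E_2^\top]^\top=\sigma n^{-1}\Xi\Psi^\top\Gamma^{-1}$ has independent $N(0,\sigma^2\Gamma^{-1}/n)$ rows, and

$$n^{-1}ZZ^\top-\sigma^2I=(G+E)\Gamma(G+E)^\top+O_P(\sigma^2/\sqrt n).$$

Perturbation of the dominant eigenspace gives $\hat A=(B\Lambda_\theta+E_2)(B+E_1)^++O_P(\sigma^2/\sqrt n)$. The nonzero eigenvalues of the first term are those of

$$\Lambda_\theta+(B+E_1)^+(E_2-E_1\Lambda_\theta).$$

The second summand, multiplied by $\sqrt n/\sigma$, has a nondegenerate normal limit. The eigenvalues of $\Lambda_\theta$ are simple, so the frequencies are a smooth function of the matrix near $\Lambda_\theta$. This function sends $\Lambda_\vartheta$ to $\vartheta$, so its differential is surjective. The claims follow. (QED)

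A lower bound of order $n^{-1/2}$ for Koopman eigenvalues in a regression-type model is proved in [9, Theorem 7.1] by perturbing the matrix. In Problem 1, a change of $\theta$ also moves the whole orbit, and the ordered data allow the rate $n^{-3/2}$. A lower bound must therefore use the loss of the order.

Unordered independent observations form a permutation mixture. Han and Niles-Weed [10] and Liang and Han [11] compare such mixtures with i.i.d. samples, and [10, Theorem 1.6] bounds the effect of replacing one component. These results suggest the rate $n^{-1/2}$ for fixed $\sigma$. Their bounds grow exponentially in a power of $1/\sigma$, so we use a different argument. Our upper bound uses diffraction peaks, an idea used by Yakir [12] to recover a lattice from its random perturbation. See also Peres and Sly [13] on what can be detected in a perturbed lattice.

## 4. Exponential sums along the orbit

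For a configuration $\mathbf w=(w_1,\dots,w_n)\in(\mathbb R^d)^n$, put $S_{\mathbf w}(h)=\sum_ke(h\cdot w_k)$. For the orbit, this sum is

$$S_{\theta,u}(h)=e(h\cdot u)D(h\cdot\theta),\qquad D(t)=\frac{\sin\pi nt}{\sin\pi t}.$$

We use the negative Sobolev norm

$$\|T\|_{(R)}^2=\sum_{0<|h|\le R}|T(h)|^2/|h|^2.$$

Let $L=(\log n)^3$. We call $\theta$ *good* if

$$\|h\cdot\theta\|\,\|nh\cdot\theta\|\ge L^{-1}|h|^{-d}\qquad(0<|h|\le n^{1/d}),\tag{2}$$

$$\operatorname{dist}(j\theta,\mathbb Z^d)\ge L^{-1}j^{-1/d}\qquad(1\le j\le n).\tag{3}$$

**Lemma 5** The measure of the set of $\theta\in[0,1]^d$ that are not good tends to zero.

**Proof** By considering the intervals $|t-j/n|\le1/(2n)$, we see that $\{t\in\mathbb T:\|t\|\|nt\|<x\}$ has measure at most $C(\sqrt{x/n}+x\log n)$. For $h\neq0$, $h\cdot\theta$ is uniform modulo one. Summing over $h$, we find that (2) fails on a set of measure $O(L^{-1/2}+L^{-1}\log^2n)$. Similarly, (3) fails on a set of measure $O(L^{-d}\log n)$. (QED)

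**Lemma 6** Let $1\le R\le n^{1/d}/L^2$, and suppose that

$$\|h\cdot\theta\|\ge L^{-1}|h|^{-d}\qquad(0<|h|\le4R).\tag{4}$$

Put $S=S_{\theta,u}$. For $0\le s\le d$, $l\in\mathbb Z^d$, and every trigonometric polynomial $\varphi$ of degree $R$,

$$\sum_{0<|h|\le R}|h|^{-s}\|h\cdot\theta\|^{-1}\lesssim R^{d-s},\tag{5}$$

$$\sum_{0<|h|\le2R}|S(h)|=o(n),\qquad\sum_{|h|\le R}|S(h+l)|\le2n,\tag{6}$$

$$\sum_k|\varphi(z_k)|^2=(1+o(1))\,n\|\varphi\|_2^2.\tag{7}$$

**Proof** For $1\le M\le2R$, the points $h\cdot\theta$ with $|h|\le M$ are $L^{-1}(2M)^{-d}$-separated modulo one. Translate them arbitrarily and omit the point nearest to $0$. The reciprocal distances of the other points to $0$ sum to at most $CLM^d\log n=o(n)$. Dyadic summation gives (5), and the bound $|D(t)|\le\min\{n,1/\|t\|\}$ gives (6). Every Fourier coefficient of $|\varphi|^2$ has modulus at most $\|\varphi\|_2^2$, so (6) implies (7). (QED)

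**Lemma 7** Let $\theta$ be good and $1\le M\le n^{1/d}$. The lattice

$$\{(h/M,\ M^d(h\cdot\theta-p)):h\in\mathbb Z^d,\ p\in\mathbb Z\}$$

contains vectors $v_0,\dots,v_d$ of length at most $CL^d$ forming a matrix whose inverse has norm $\lesssim1$.

**Proof** The lattice has determinant one, and by (2) its nonzero vectors have length at least $1/L$. By Minkowski's second theorem [14], the product of its $d+1$ successive minima is at most $C$. Hence there are $d+1$ independent vectors of length at most $CL^d$. Their determinant is a nonzero integer, so Cramer's rule completes the proof. (QED)

## 5. Key lemmas for unordered data

In this section, $a<1/d$ and $R=n^{a+\eta}$, where $\eta>0$ is fixed and $d(a+\eta)<1$. Let $p_z$ be the density of $N((g(z),g(z+\theta)),\sigma^2I_{2m})$. For every multi-index $\gamma$,

$$\|\partial_z^\gamma p_z\|_1\le C_\gamma\sigma^{-|\gamma|}.\tag{8}$$

Let $F$ be a real symmetric function of the $n$ pairs with $|F|\le1$. For integrable functions $q_1,\dots,q_n$, write

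$$\langle q_1\cdots q_n\rangle=\int F\,q_1\otimes\dots\otimes q_n.$$

This form is symmetric, multilinear, and bounded by $\prod_k\|q_k\|_1$. We may therefore apply it to homogeneous polynomial identities of degree $n$ in commuting variables. Put $\Phi(\mathbf w)=\langle p_{w_1}\cdots p_{w_n}\rangle$.

Let $\mathcal V$ be the space of vector fields $v+\nabla\phi$, where $v\in\mathbb R^d$ and $\phi$ is a real trigonometric polynomial of degree $R$. The next lemma shows that a single field in $\mathcal V$ describes the dependence of $\Phi$ on all $n$ points.

**Lemma 8** Suppose that every trigonometric polynomial $\varphi$ of degree $R$ satisfies

$$\sum_k|\varphi(w_k)|^2\ge\frac n4\|\varphi\|_2^2.\tag{9}$$

Then there is $V_0\in\mathcal V$ with $\|V_0\|_2\le C/\tau$ such that $\nabla_{w_k}\Phi(\mathbf w)-V_0(w_k)$ is negligible, uniformly in $k$, $F$ and $\mathbf w$.

**Proof** Divide $\mathbb T^d$ into equal cubes whose side is comparable to $\sigma$ and at most $1/4$. By (8), we can take them so small that $\|p_z-p_w\|_1\le1/2$ whenever $z$ and $w$ lie in the same or adjacent cubes.

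Take a fixed smooth bump with values in $[0,1]$, and rescale it to be supported in one cube. Its Fourier tail beyond $R$ is negligible because $R\sigma=\sigma_0n^\eta$. Applying (9) to its truncation shows that each cube contains at least $cn\sigma^d$ of the points $w_k$. This exceeds $J=\lceil\log^2n\rceil$.

Select $J$ points in each cube. For a selected $w_k$, let $b_k(z)\in[0,1]$ be a smooth cutoff that equals one on its cube, vanishes outside that cube and its neighbors, and satisfies $|\partial^\gamma b_k|\le C_\gamma\sigma^{-|\gamma|}$. For all other $k$, put $b_k=0$. Write

$$p=p_z,\qquad p_k=p_{w_k},\qquad q_k=p_k-b_kp=(1-b_k)p_k+b_k(p_k-p).$$

For every $z$, all $\|q_k\|_1$ are at most one, and at least $J$ of them are at most $1/2$. Hence

$$\prod_{i\ne k}\|q_i\|_1\le2^{1-J}\quad\text{for every }k,\tag{10}$$

which is negligible. Define

$$Q=\sum_{k=1}^nb_k\,q_1\cdots q_{k-1}\,p_{k+1}\cdots p_n,\qquad V(z)=\langle(\nabla_zp)\,Q\rangle.$$

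As a polynomial in the variables $p,p_k,b_k$, $Q$ satisfies the telescoping identity

$$pQ=\prod_kp_k-\prod_kq_k.\tag{11}$$

We derive three properties of $V$.

First, substitute $p=p_k$ in (11) and cancel $p_k$. This gives

$$Q=\prod_{i\ne k}p_i-(1-b_k)\prod_{i\ne k}q_i.$$

By (10), $V(w_k)-\nabla_{w_k}\Phi$ is negligible.

Second, differentiating (11) in $b_k$ and cancelling $p$ gives $\partial Q/\partial b_k=\prod_{i\ne k}q_i$. For coordinates $\alpha,\beta$ of $z$, it follows that

$$\partial_\beta V_\alpha=\langle(\partial_\alpha\partial_\beta p)Q\rangle+\Big\langle\partial_\alpha p\,\partial_\beta p\,\frac{\partial Q}{\partial p}\Big\rangle+\sum_k\partial_\beta b_k\Big\langle\partial_\alpha p\prod_{i\ne k}q_i\Big\rangle.$$

The first two terms are symmetric in $\alpha,\beta$, and the last is negligible by (10). Thus $\partial_\beta V_\alpha-\partial_\alpha V_\beta$ is negligible. Consequently, for $h\ne0$, the component of the Fourier coefficient $\hat V(h)$ orthogonal to $h$ is negligible.

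Third, near any $z$ at most $CJ$ of the cutoffs are not identically zero. So $Q$ has at most $CJ$ terms there, and each term has at most $CJ$ factors depending on $z$. The Leibniz rule gives $|\partial^\gamma V|\le C_\gamma(J/\sigma)^{|\gamma|+1}$. Since $J/(\sigma R)\le n^{-\eta/2}$, the sum $\sum_{|h|>R}|\hat V(h)|$ is negligible.

The last two properties show that $V$ differs negligibly, in the supremum norm, from its orthogonal projection $V_0$ onto $\mathcal V$.

It remains to bound $V_0$. If $\mathbf w$ moves with unit speed in $\mathbb R^{dn}$, the mean of the Gaussian density $p_{w_1}\otimes\dots\otimes p_{w_n}$ moves with speed at most $C$. Hence $\sum_k|\nabla_{w_k}\Phi|^2\le C/\sigma^2$. Applying (9) to the components of $V_0$ gives $\|V_0\|_2\le C/\tau$. (QED)

For fixed $u$, let $\Delta(\theta,\theta')$ be the supremum of $|\mathbb E_{\theta,u}F-\mathbb E_{\theta',u}F|$ over symmetric $F$ with $|F|\le1$.

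**Lemma 9** Suppose that (4) holds at every point of the segment from $\theta\in\Theta$ to $\theta'\in\Theta$. Then, uniformly in $\theta,\theta',u$,

$$\Delta(\theta,\theta')\le C\frac{\sqrt n}{\sigma}|\theta'-\theta|+\frac C\tau\|S_{\theta',u}-S_{\theta,u}\|_{(R)}+o(1).$$

**Proof** For $0\le s\le1$, let $\mathbf z(s)$ be the orbit in $\mathbb R^d$ with midpoint $u$ and frequency $(1-s)\theta+s\theta'$. Then $\mathbb E_{\theta,u}F=\Phi(\mathbf z(0))$. The Gaussian laws defining $\mathbb E_{\theta',u}F$ and $\Phi(\mathbf z(1))$ have means at distance at most $C\sqrt n|\theta'-\theta|$. This accounts for the first term, so it remains to bound $\Phi(\mathbf z(1))-\Phi(\mathbf z(0))$.

The exponential sums may oscillate many times along $\mathbf z(s)$. We correct this path so that they follow the straight line $T_s=(1-s)S_{\theta,u}+sS_{\theta',u}$.

Fix $s$ and write $\mathbf z=\mathbf z(s)$. For $U\in\mathcal V$, put $\|U\|_W=\sum_h|\hat U(h)|$ and $\mathbf z+U=(z_k+U(z_k))_k$. Define $\mathcal N_s:\mathcal V\to\mathcal V$ by

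$$\mathcal N_s(U)(z)=U(z)-\frac1n\sum_kU(z_k)-\sum_{0<|h|\le R}\frac{h\,e(-h\cdot z)}{2\pi in|h|^2}\big(S_{\mathbf z+U}(h)-T_s(h)\big).$$

A fixed point satisfies

$$\sum_kU(z_k)=0,\qquad S_{\mathbf z+U}(h)=T_s(h)\quad(0<|h|\le R).\tag{12}$$

Consider the derivative of $\mathcal N_s$ in a direction $U'\in\mathcal V$. Its coefficient of $e(-h\cdot z)$ is an orthogonal projection of

$$\widehat{U'}(-h)-\frac1n\sum_kU'(z_k)\,e(h\cdot z_k)\,e(h\cdot U(z_k)).$$

Expand $e(h\cdot U)$ in its power series, and expand $U,U'$ in Fourier series. Then sum the moduli over $|h|\le R$. By the first part of (6), the terms of order zero in $U$ contribute $o(1)\|U'\|_W$. By the second part, the terms of order $j\ge1$ contribute at most $2(2\pi R\|U\|_W)^j\|U'\|_W/j!$. Therefore $\mathcal N_s$ is $1/2$-Lipschitz on the ball $\|U\|_W\le1/(100R)$. Moreover, (5) gives

$$R\,\|\mathcal N_s(0)\|_W\lesssim R^d/n\le n^{-c}.$$

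Hence the ball contains a unique fixed point $U_s$, and $\|U_s\|_W=o(1/R)$. We have $U_0=U_1=0$. On the ball, $\mathcal N_s$ is $n^C$-Lipschitz in $s$. Thus $\mathbf w(s)=\mathbf z(s)+U_s$ is an $n^C$-Lipschitz path from $\mathbf z(0)$ to $\mathbf z(1)$.

Next we check (9) along this path. For $\varphi$ of degree $R$, apply (7) to the derivatives in Taylor's formula, using $\|\partial^\gamma\varphi\|_2\le(2\pi R)^{|\gamma|}\|\varphi\|_2$. We obtain

$$\Big(\sum_k|\varphi(w_k)-\varphi(z_k)|^2\Big)^{1/2}\le\big(\exp(2\pi dR\|U_s\|_W)-1\big)\sqrt{2n}\,\|\varphi\|_2=o(\sqrt n)\|\varphi\|_2 .$$

Together with (7), this proves (9).

Now let $V_0=v+\nabla\phi$ be given by Lemma 8 at $\mathbf w(s)$. By (12), $\sum_kw_k(s)=nu$ is constant, so $v$ contributes nothing to the derivative along the path. For almost every $s$, up to a negligible error,

$$\frac{d}{ds}\Phi(\mathbf w(s))=\sum_k\dot w_k\cdot\nabla\phi(w_k)=\sum_{0<|h|\le R}\hat\phi(h)\big(S_{\theta',u}(h)-S_{\theta,u}(h)\big).$$

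Apply the Cauchy–Schwarz inequality with $\|\nabla\phi\|_2\le C/\tau$, and integrate over $s$. (QED)

## 6. Lower bounds

**Theorem 10** Consider Problem 1 under Assumption 2. Let $\hat\theta_n$ be any sequence of symmetric estimators, which may even use $B$.

(i) If $a<1/(2d)$, then for every sequence $t_n\to0$,
$$P(|\hat\theta_n-\theta|\le t_n\sigma/\sqrt n)\to0 .$$

(ii) If $a\ne a_*$, then for every $\epsilon>0$,
$$P(|\hat\theta_n-\theta|\le n^{-\rho(a)-\epsilon})\to0 .$$

For $a\ge1/d$, statement (ii) also holds for estimators that are not symmetric.

**Proof** We use the usual reduction to testing. Take a grid of cubes of side $\ell\to0$, and keep the cubes that lie in $\Theta$ and contain a good point $\theta^*$. By Lemma 5, they cover all but $o(1)$ of $\Theta$. For each such cube we shall choose $\delta\ne0$ so that, uniformly in the cube and in $u$,

$$|\delta|=o(\ell),\qquad\Delta(\theta,\theta+\delta)=o(1)\quad\text{whenever }\theta,\theta+\delta\text{ lie in the cube}.\tag{13}$$

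To see that this suffices, put $f(\theta)=P_{\theta,u}(|\hat\theta_n-\theta|<|\delta|/2)$ and fix $N$. The open balls of radius $|\delta|/2$ about $\theta+j\delta$, $0\le j<N$, are disjoint. If their centers lie in the cube, (13) gives $\sum_jf(\theta+j\delta)\le1+o(1)$. Hence the average of $f$ over the cube is at most $1/N+o(1)$. Since $N$ is arbitrary, the error is at least $|\delta|/2$ with probability tending to one.

Write $\rho=\rho(a)$, and let $\mathbf e$ be a coordinate vector. For (ii), it suffices to obtain (13) with $|\delta|\gtrsim n^{-\rho-\epsilon}$ for each small $\epsilon>0$.

If $a\ge1/d$, take $\ell=1/n$ and $\delta=n^{-\rho-\epsilon}\mathbf e$. The mean of the ordered data moves by at most $Cn^{3/2}|\delta|=o(\sigma)$. So (13) holds even without the symmetry of $F$.

Now let $a<1/d$. Take $R$ as in Section 5, with $\eta$ sufficiently small in terms of $a$ and $\epsilon$, and put $\ell=R^{-d-1}L^{-2}$. By (2), throughout the cube,

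$$\|h\cdot\theta\|\ge\tfrac12\|h\cdot\theta^*\|\ge L^{-1}|h|^{-d}\qquad(0<|h|\le4R).$$

Thus Lemma 9 applies. We also have the elementary inequality

$$|D(t')-D(t)|\le C\frac{\|n(t'-t)/2\|}{\|t\|}+C\frac{|t'-t|}{\|t\|\|t'\|}.$$

Put $\omega=n\delta/2$. By (5),

$$\|S_{\theta+\delta,u}-S_{\theta,u}\|_{(R)}\lesssim\Sigma+|\delta|R^{2d},\qquad\Sigma^2=\sum_{0<|h|\le R}\frac{\|h\cdot\omega\|^2}{|h|^2\|h\cdot\theta^*\|^2}.$$

Hence (13) follows from the conditions

$$\sqrt n|\delta|/\sigma\to0,\qquad|\delta|R^{2d}\le\tau n^{-c},\qquad|\delta|R^{d+1}\le n^{-c},\tag{14}$$

$$\Sigma\le\tau n^{-c}.\tag{15}$$

*Case $a<1/(2d)$.* We may assume $t_n\ge1/\log n$. Take $\omega=\lceil2t_n\tau\rceil\mathbf e$. Then $\Sigma=0$, and $|\delta|$ lies between $4t_n\sigma/\sqrt n$ and $5t_n\sigma/\sqrt n$. Condition (14) holds because $2da<1$. This proves (i), and hence (ii) in this range.

In the two remaining cases, $\rho$ is at least each of $a+\frac12$, $(2d+1)a-\frac12$ and $(d+1)a$. So (14) holds whenever $|\delta|\le Cn^{-\rho-\epsilon}$, and only (15) needs checking.

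*Case $1/(2d)\le a<a_*$.* Here $d\ge2$. Put $\Omega=n^{1-\rho-\epsilon}$. If $\Omega\ge1$, take $\omega=\lceil\Omega\rceil\mathbf e$, so that $\Sigma=0$. Otherwise, Dirichlet's theorem [14] gives an integer $1\le j\le\lceil1/\Omega\rceil^d$ and $p\in\mathbb Z^d$ such that $\omega=j\theta^*-p$ satisfies $|\omega|\le C\Omega$. Note that

$$\Omega^{-d}=n^{1-da+2d(d+1)(a-a_*)+d\epsilon}.$$

Thus $j\le n$, and (3) gives $|\omega|\gtrsim\Omega$, as required. Since $\|h\cdot\omega\|^2\le\|h\cdot\omega\|\le j\|h\cdot\theta^*\|$, (5) yields

$$\Sigma^2/\tau^2\lesssim jR^{d-2}/\tau^2\lesssim n^{2d(d+1)(a-a_*)+d\epsilon+(d-2)\eta}.$$

This proves (15) for small $\epsilon$ and $\eta$.

*Case $a_*<a<1/d$.* Take $\delta=n^{-\rho-\epsilon}\mathbf e$. By (5), $\Sigma\lesssim|\omega|R^d\lesssim\tau n^{d\eta-\epsilon}$, which proves (15). (QED)

For fixed noise, we obtain a limit on the speed of the strong convergence in [4].

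**Corollary 11** Let $a=0$ in Problem 1, and let $\hat\theta_n$ be symmetric estimators. For almost every $(\theta,z_0)$, we have $\limsup_n\sqrt n\,|\hat\theta_n-\theta|>0$ with probability one.

**Proof** Otherwise, $\sqrt n|\hat\theta_n-\theta|\to0$ with positive probability under Assumption 2. By Egorov's theorem, the convergence is uniform on an event of positive probability. This contradicts Theorem 10 (i). (QED)

## 7. Proposed algorithm and convergence analysis

In this section, $a>1/(2d)$ and $H=\min\{1/\sigma,n^{1/d}\}/L^2$. The algorithm estimates $S_{\theta,u}(h)$, which does not depend on the order of the pairs, and fits the formula of Section 4 to the estimates.

For $\zeta\in\mathbb C^d$, put $\chi_h(\zeta)=\prod_j\zeta_j^{\max(h_j,0)}\,\bar\zeta_j^{\max(-h_j,0)}$. This polynomial is harmonic in each complex variable, and $\chi_h(\psi(z))=e(h\cdot z)$. For $K\in\mathbb R^{r\times m}$, put $\mathcal G(K)=(\|K\|_F^2I-KK^\top)^{1/2}$.

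**Algorithm 2**

1. Run Algorithm 1. Let $\hat K_j$ be a left eigenvector of $\hat A$ for the $j$th eigenvalue listed there, scaled so that $\hat K_j(n^{-1}XX^\top-\sigma^2I)\hat K_j^*=1$. These rows define $\hat K:\mathbb R^m\to\mathbb C^d=\mathbb R^r$.
2. Put $\zeta_k=\hat Kx_k+\sigma\mathcal G(\hat K)\xi_k''$, with new independent $N(0,I_r)$ vectors $\xi''_k$.
3. Compute $\hat S(h)=\sum_k\chi_h(\zeta_k)$ for $0<|h|\le H$.
4. Minimize $\|\hat S-S_{\theta',u'}\|_{(H)}$ over $u'\in\mathbb T^d$ and $|\theta'-\hat\theta_{\rm tls}|\le\sigma n^{-1/2}\log n$. Output $\theta'$.

This estimator is symmetric and does not use $B$. Step 2 makes the noise nearly isotropic, so that harmonic polynomials are nearly unbiased.

**Lemma 12** Under Assumption 2, with probability tending to one, $\theta$ is good and the output $\theta'$ of Algorithm 2 satisfies

$$H|\theta'-\theta|\le n^{-1/2},\qquad\sum_{0<|h|\le H}\frac{(|D(h\cdot\theta')|-|D(h\cdot\theta)|)^2}{|h|^2}\lesssim\tau^2.\tag{16}$$

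**Proof** By Lemmas 4 and 5, with probability tending to one, $\theta$ is good and is feasible in Step 4. This gives the first inequality.

Let $K=B^+$. Its complex rows satisfy $K_jA=e(\theta_j)K_j$ and $K_jB\Gamma B^\top K_j^*=1$. By Lemma 4, $\hat K=\Lambda_vK+O_P(\sigma/\sqrt n)$ for some random $v\in\mathbb T^d$ independent of the $\xi''_k$. The map $\mathcal G$ is smooth at matrices of rank $r$, and $\mathcal G(\Lambda_vK)=\Lambda_v\mathcal G(K)\Lambda_v^\top$. Hence

$$\Lambda_v^\top\zeta_k=\psi(z_k)+\sigma\nu_k+\varepsilon_k,\qquad\max_k|\varepsilon_k|=O_P(\sigma/\sqrt n),$$

where the vectors $\nu_k=K\xi_k+\mathcal G(K)\Lambda_v^\top\xi_k''$ are independent $N(0,\|K\|_F^2I)$, given $(\theta,u)$.

Replacing $\zeta_k$ by $\Lambda_v^\top\zeta_k$ only shifts the minimizing $u'$ in Step 4, so we make this replacement. We may also restrict attention to the event that $|\nu_k|\le\log n$ and $|\varepsilon_k|\le\sigma n^{-1/2}\log n$ for all $k$.

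Write $S=S_{\theta,u}$, and let $(\cdot,\cdot)$ be the inner product of $\|\cdot\|_{(H)}$. Fix $T$ with $\|T\|_{(H)}=1$, and put $\varphi=\sum_{0<|h|\le H}\overline{T(h)}|h|^{-2}\chi_h$. Then

$$(\hat S-S,T)=\sum_k\big(\varphi(\zeta_k)-\varphi(\psi(z_k))\big).$$

A derivative $\partial^\gamma$ in $\zeta,\bar\zeta$ sends the $\chi_h$ to zero or to multiples of distinct monomials of the same kind, with factors at most $|h|^{|\gamma|}$. So for $\gamma\ne0$, $(\partial^\gamma\varphi)\circ\psi$ has degree $H$ and $L^2$ norm at most $H^{|\gamma|-1}$. By Taylor's formula, on the ball of radius $1/H$ about $\psi(z_k)$, the function $\varphi$ has Lipschitz constant at most

$$\mu_k=\sum_{\gamma\ne0}\frac{|\gamma|}{\gamma!}H^{1-|\gamma|}|\partial^\gamma\varphi(\psi(z_k))|.$$

By (7), $\sum_k\mu_k^2\le Cn$. The errors $\varepsilon_k$ therefore contribute at most $C\tau\log n$.

The law of $\nu_k1_{\{|\nu_k|\le\log n\}}$ is invariant under rotation of each complex coordinate. By the mean value property, the remaining summands, with $\nu_k$ so truncated, have mean zero. They are independent and bounded by $\mu_k\sigma\log n$. Hoeffding's inequality gives $|(\hat S-S,T)|\le C\tau\log^2n$, except on an event of negligible probability.

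Apply this to the normalized differences $S'-S$, where $S'=S_{\theta',u'}$ and $(\theta',u')$ runs over a grid of mesh $n^{-N}$ in $[-1,1]^d\times\mathbb T^d$. The map $(\theta',u')\mapsto S'$ is $n^C$-Lipschitz, and $\|\hat S-S\|_{(H)}\le n^C$. For large fixed $N$, we obtain, simultaneously for all $(\theta',u')$ in this set,

$$|(\hat S-S,S'-S)|\le C\tau(\log n)^2\|S'-S\|_{(H)}+\tau^2.$$

The minimizer satisfies $\|S'-S\|_{(H)}^2\le2|(\hat S-S,S'-S)|$. Hence $\|S'-S\|_{(H)}\lesssim\tau$, which implies (16). (QED)

The next lemma is deterministic.

**Lemma 13** Let $a>1/(2d)$. If $\theta$ is good and $\theta'$ satisfies (16), then $|\theta'-\theta|\lesssim n^{-\rho(a)}$.

**Proof** Put $\delta=\theta'-\theta$ and $\kappa=\tau H^{1-d}$. Since $a>1/(2d)$, we have $\kappa\le n^{-c}$.

*Step 1.* We show that

$$|\delta|\lesssim\tau H^{-2d}.\tag{17}$$

Use Lemma 7 with $M=H/L^{d+1}$. Let $(h,p)$ correspond to one of the vectors $v_i$ or $v_i+v_j$. Then $0<2|h|\le H$. Put $t=h\cdot\theta-p$ and $t'=t+h\cdot\delta$. We have $|t|\lesssim H^{-d}$ and $t'=o(1)$, and (2) gives $|D(t)|\gtrsim H^d$. Define

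$$\alpha=D(t)^2,\qquad\beta=\frac{D(2t)^2}{D(t)^2}=\frac{\cos^2\pi nt}{\cos^2\pi t}\le2 .$$

Since $\alpha\sin^2\pi t+\beta\cos^2\pi t=1$, we have

$$\sin^2\pi t=\frac{1-\beta}{\alpha-\beta}.$$

Define $\alpha',\beta'$ in the same way from $t'$. By (16), the values of $|D|$ at $t,2t$ differ from those at $t',2t'$ by $\lesssim\tau H=\kappa H^d$. Hence $|\alpha'/\alpha-1|+|\beta'-\beta|\lesssim\kappa$, and

$$|t'^2-t^2|\le C|\sin^2\pi t'-\sin^2\pi t|\lesssim\kappa H^{-2d}.$$

Thus the quadratic form $(y,s)\mapsto(s+M^{d+1}\delta\cdot y)^2-s^2$ has modulus $\lesssim\kappa$ at every $v_i$ and $v_i+v_j$. By polarization and Lemma 7, all its coefficients have modulus $\lesssim\kappa$. The coefficients of the terms $sy_j$ give $M^{d+1}|\delta|\lesssim\kappa$, which is (17). This proves the lemma for $a\le a_*$.

*Step 2.* Let $a>a_*$, and assume $\delta\ne0$. Put $\omega=n\delta$ and $\omega'=2n\theta+\omega$. Since $a_*\ge3/(4d+2)$, (17) gives $|\omega|\le n^{-c}$.

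For $0<|h|\le H$, put $t=h\cdot\theta$ and $t'=h\cdot\theta'$. By (2) and (17), $\|t'\|\ge\|t\|/2$. Therefore

$$\frac{\big||\sin\pi nt'|-|\sin\pi nt|\big|}{|\sin\pi t|}\le\big||D(t')|-|D(t)|\big|+\frac{C|h||\delta|}{\|t\|^2}.$$

The numerator on the left is at least $\frac12|\sin\pi n(t'-t)\,\sin\pi n(t'+t)|$. Using (5), (16) and (17), we obtain

$$\sum_{0<|h|\le H}\frac{\|h\cdot\omega\|^2\,\|h\cdot\omega'\|^2}{|h|^2\,\|h\cdot\theta\|^2}\lesssim\tau^2.\tag{18}$$

Now use Lemma 7 with $M=L^{-(d+2)^2}\min\{H,1/|\omega|\}$, and take the inner products of the $v_i$ with $(\omega,0)$. This gives $h_0\neq0$ with

$$|h_0|\le CL^dM,\qquad\|h_0\cdot\theta\|\le CL^dM^{-d},\qquad|h_0\cdot\omega|\gtrsim M|\omega|.$$

For $j=1,2$, condition (2) gives $\|2jnh_0\cdot\theta\|\ge cL^{-d^2-d-1}$. The quantity $|h_0\cdot\omega|\le CL^{d-(d+2)^2}$ is of smaller order. Hence

$$\|jh_0\cdot\omega'\|\gtrsim1,\qquad\|jh_0\cdot\omega\|\gtrsim M|\omega|\qquad(j=1,2).\tag{19}$$

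The single term $h=h_0$ in (18) now gives

$$|\omega|M^d\lesssim\tau.\tag{20}$$

If $|\omega|\le1/H$, then (20) says $|\delta|\lesssim\tau/(nH^d)\lesssim n^{-\rho(a)}$, as required.

*Step 3.* We exclude $|\omega|>1/H$. In this case $M|\omega|\gtrsim1$. If $d=1$, then (20) gives $1\lesssim\tau$, contradicting $a>1/2$.

Let $d\ge2$. By the pigeonhole principle, at least $c(H/M)^d$ vectors $h$ satisfy $|h|\le H/2$ and $\|h\cdot\theta\|\le M^{-d}$. Let $\lambda\gtrsim1$ be the smallest of the four distances in (19). For each such $h$, consider the three vectors $\tilde h=h,\ h+h_0,\ h+2h_0$. At most one of them has $\|\tilde h\cdot\omega\|<\lambda/2$, and at most one has $\|\tilde h\cdot\omega'\|<\lambda/2$.

So one of the three has neither property. It is nonzero, and it contributes $\gtrsim M^{2d}/H^2$ to (18). Each vector arises at most three times, so $M^dH^{d-2}\lesssim\tau^2$. By (17), $1/M\lesssim|\omega|\lesssim n\tau H^{-2d}$. Combining these bounds,

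$$1\lesssim n^d\tau^{d+2}H^{2-d-2d^2}\lesssim n^{2d(d+1)(a_*-\min\{a,1/d\})}.$$

The exponent is negative, which is a contradiction. (QED)

Lemmas 4, 12 and 13 give the upper bound that matches Theorem 10.

**Theorem 14** Consider Problem 1 under Assumption 2. Let $\hat\theta_n$ be given by Algorithm 1 if $a\le1/(2d)$, and by Algorithm 2 otherwise. There is $b=b(d)$ such that

$$P\big(|\hat\theta_n-\theta|\le n^{-\rho(a)}(\log n)^b\big)\to1 .$$

Since $\rho(a)>a+1/2$ for $a>1/(2d)$, Lemma 4 and Theorems 10 and 14 yield the following.

**Corollary 15** Consider Problem 1 under Assumption 2. If $a<1/r$, the error $O_P(\sigma/\sqrt n)$ of the TLS DMD has the optimal order among symmetric estimators. If $a>1/r$, its error still has exact order $\sigma/\sqrt n$, and the error of Algorithm 2 is smaller by a power of $n$.

For example, let $d=2$. The TLS DMD has the optimal exponent up to $a=1/4$. At $a=1/3$, the optimal exponent jumps from $7/6$ to $3/2$, while that of the TLS DMD is $5/6$. For $a\ge1/2$, knowing the order of the pairs no longer improves the exponent.

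## 8. Concluding remarks

For a random torus rotation in the setting of Problem 1, we determined the optimal exponent of all methods that ignore the order of the snapshot pairs, for every $a\ne a_*$. With fixed noise, as in [4], no such method improves on the order of the TLS DMD. Improvement by a power of $n$ becomes possible when $a$ exceeds $1/r$.

The independence of the noise between pairs is essential: if $y_k=x_{k+1}$ exactly, the order can be read from the data. Our upper bounds hold in probability, and we do not claim almost sure rates when $\sigma$ varies. The behavior at $a=a_*$ and the subpolynomial factors for $a\ge1/r$ remain open.
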